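# Minimax Dynamic Regret for Non-stationary Parametric Bandits with Arbitrarily Changing Links

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for drifting generalized linear bandits usually assume one fixed, known link function. Under this assumption, Wang, Zhao and Zhou (2023) proved an $\tilde O(k_\mu^{5/4}c_\mu^{-3/4}d^{3/4}P_T^{1/4}T^{3/4})$ dynamic regret bound, where $c_\mu$ and $k_\mu$ bound the slope of the link and $P_T$ is the path length of the parameter. We improve the bound and remove the assumption. The link may be unknown and may change arbitrarily in every round, provided that it is monotone with slope ratio at most $\kappa=k_\mu/c_\mu$. In oblivious environments, an algorithm that does not know the amount of drift attains, with high probability,
$$\tilde O\big(\kappa d\sqrt T+k_\mu c_\mu^{-2/3}d^{2/3}A_T^{1/3}T^{2/3}\big).$$
Here $A_T\le P_T$ is a *rotation length*, which can stay bounded while $P_T$ grows linearly. Arm sets may vary, and the noise needs only a finite variance. For $d\gtrsim\log(2\kappa)$ we prove a lower bound that matches in all five parameters, even for a fixed known link. The algorithm's running time is exponential in $d$.

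## 1 INTRODUCTION

In a non-stationary parametric bandit, the mean reward of an arm $x\in\mathbb R^d$ depends on an unknown parameter $\theta_t$ that moves over time. This mean is $x^\top\theta_t$ in Linear Bandits (LB), and $\mu(x^\top\theta_t)$ for an increasing link $\mu$ in Generalized Linear Bandits (GLB). Movement is measured by the path length $P_T=\sum_{t=2}^T\|\theta_t-\theta_{t-1}\|_2$ or by the number $\Gamma_T$ of parameter changes.

Wang et al. (2023) analyzed discounted estimators for both models and obtained regret of order $P_T^{1/4}T^{3/4}$. The MASTER algorithm of Wei and Luo (2021) has the optimal order $P_T^{1/3}T^{2/3}$ on a fixed arm set, with a factor $k_\mu^{4/3}c_\mu^{-1}d$ for GLB.

Both algorithms fit the reward function through a known link, and both bounds charge for every change in that function. Yet many changes do not affect which arm is best. The baseline reward may jump, the signal may strengthen or fade, and the response curve may change shape, while the ranking of the arms stays the same. We show that such changes cost at most logarithmic factors, however often they occur.

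**Table 1.** Drift terms of dynamic regret bounds for arm sets of unrestricted size, omitting logarithms. The last column is Theorem 2, which allows changing arm sets and unknown drift. Always $A_T\le P_T$.

| Model | Previous Work | Our Results |
|---|---|---|
| Drifting LB | $d^{3/4}P_T^{1/4}T^{3/4}$ (Wang et al., 2023) | $d^{2/3}A_T^{1/3}T^{2/3}$ |
| | $dP_T^{1/3}T^{2/3}$, fixed arms (Wei and Luo, 2021) | |
| | $d^{5/6}P_T^{1/3}T^{2/3}$, known $P_T$ (Hu et al., 2026) | |
| | $d^{2/3}P_T^{1/3}T^{2/3}$, fixed arms and known $P_T$ (Cheung et al., 2022) | |
| Drifting GLB, known link | $k_\mu^{5/4}c_\mu^{-3/4}d^{3/4}P_T^{1/4}T^{3/4}$ (Wang et al., 2023) | $k_\mu c_\mu^{-2/3}d^{2/3}A_T^{1/3}T^{2/3}$ |
| | $k_\mu^{4/3}c_\mu^{-1}dP_T^{1/3}T^{2/3}$, fixed arms (Wei and Luo, 2021) | |
| Drifting GLB, unknown changing links | none that we know of | $k_\mu c_\mu^{-2/3}d^{2/3}A_T^{1/3}T^{2/3}$ |

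There are two obstacles. First, a link that changes in every round cannot be learned, so we cannot build confidence bounds for the rewards. Second, treating drift as a generic model error amplifies it by $\sqrt d$, which leads to $d^{5/6}$ in place of $d^{2/3}$.

**Our Results.** We prove three theorems.

1. With unknown changing links and an adaptive adversary, an algorithm with memory parameter $H$ has regret $\tilde O(k_\mu HP_T+\kappa dT/\sqrt H)$ (Theorem 1). The corresponding bound of Wang et al. (2023, Theorem 2) needs a known link and has $k_\mu^2H^{3/2}P_T$ as its first term.
2. In oblivious environments, the optimally tuned rate is attained without knowing the drift, and $P_T$ is replaced by the rotation length $A_T$ (Theorem 2).
3. This rate is minimax optimal in $k_\mu$, $c_\mu$, $d$, the drift and $T$, up to logarithms, when $d\ge64\log(2\kappa)$ and $k_\mu\le1$ (Theorem 3).

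## 2 RELATED WORK

**Linear Bandits.** Cheung et al. (2019) proved the lower bound $\Omega(d^{2/3}P_T^{1/3}T^{2/3})$ and proposed a sliding window. Discounting and restarting were studied by Russac et al. (2019) and Zhao et al. (2020). After the correction by Zhao and Zhang (2021), these methods have $P_T^{1/4}T^{3/4}$ guarantees. Restarting an adversarial algorithm is optimal for fixed arms and known $P_T$ (Cheung et al., 2022, Remark 4). Hu et al. (2026) handle changing arm sets by a reduction to misspecified bandits, and also give a sharper bound for small arm sets.

**Generalized Linear Bandits.** The model is due to Filippi et al. (2010). Weighted methods for the drifting case were developed by Faury et al. (2021) and Wang et al. (2023, 2026). Lee and Oh (2026) attain $\tilde O(c_\mu^{-1/2}d^{3/4}P_T^{1/4}T^{3/4})$ with efficient mirror descent updates. These works and MASTER all use a fixed known link.

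**Unknown Links.** Kang et al. (2026) obtain $\sqrt T$ regret for a fixed unknown increasing link, a fixed parameter and i.i.d. arms. Dey et al. (2026) treat non-monotone links in that setting. Krishnamurthy et al. (2018) allow an adversarial baseline, which is the case $\mu_t(z)=z+b_t$ with a fixed parameter. The closest model is that of Lattimore (2021), who allows adversarial *convex* links on a convex domain. His direction is fixed, and he remarks that his argument does not cover moving directions.

**Techniques.** Our proofs use several existing ideas.

- Lemma 1 is an information-ratio, or decoupling, inequality (Russo and Van Roy, 2016; T. Zhang, 2022). Bakhtiari et al. (2025) prove such inequalities for convex ridge functions through finite configurations.
- Using consecutive differences of sorted points comes from Kane et al. (2017).
- Deriving an update from a least favorable model follows Lattimore and György (2021) and Xu and Zeevi (2023). Liu et al. (2025) similarly group models into convex classes.
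- The weight update combines fixed share (Herbster and Warmuth, 1998) with an influence function of Catoni's (2012) type.
- Section 4 adapts the random multi-scale tests of Auer et al. (2019) and Wei and Luo (2021). From M. Zhang (2026) it takes the scheme of retuning a main learner once tests on dyadic intervals have outperformed it sufficiently.

## 3 GENERALIZED LINEAR BANDITS WITH CHANGING LINKS

### 3.1 Problem Setting

Let $T\ge2$. Before round $t$, the environment chooses an arm set $\mathcal X_t$, a parameter $\theta_t$ and a link $\mu_t$, possibly depending on the past. It reveals only $\mathcal X_t$. The learner picks $X_t\in\mathcal X_t$ and observes $r_t$. Write $\mathbb E_t$ for expectation given everything before $X_t$ is drawn, and put $f_t^\star(x)=\mu_t(x^\top\theta_t)$. For a known $\sigma\ge1$, we assume
$$\mathbb E_t[r_t\mid X_t]=f_t^\star(X_t),\qquad \mathbb E_t[r_t^2\mid X_t]\le\sigma^2 .$$
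The dynamic regret after $m$ rounds is
$$R_m=\sum_{t=1}^m\ell_t,\qquad \ell_t=\max_{x\in\mathcal X_t}f_t^\star(x)-f_t^\star(X_t).$$

**Assumption 1.** Each $\mathcal X_t$ is a nonempty finite subset of the Euclidean unit ball, and $\|\theta_t\|_2\le1$.

**Assumption 2.** There are constants $\kappa\ge1$ and $k_\mu>0$ such that every link $\mu_t:[-1,1]\to[-1,1]$ satisfies, for some $k_t\in[0,k_\mu]$,
$$\frac{k_t}{\kappa}(z-z')\le\mu_t(z)-\mu_t(z')\le k_t(z-z')\qquad\text{for all }z\ge z'.$$

The learner knows $\kappa$. No relation between the links of different rounds is assumed. The range of $\mu_t$ forces $k_t\le\kappa$, so we take $k_\mu\le\kappa$ and set $c_\mu=k_\mu/\kappa\le1$. Our bounds do not depend on $|\mathcal X_t|$. A compact arm set can therefore be replaced by a $1/(\kappa T)$-net, which adds at most $1$ to the regret.

The GLB model of Wang et al. (2023) is the case $\mathcal X_t=\mathcal X$, $\mu_t=\mu$, $k_t=k_\mu$, and LB has $\kappa=1$. Their model has norm bounds $L,S$ and sub-Gaussian constant $R$. To normalize it, divide arms by $L$ and parameters by $S$, subtract $\mu(0)$ from the rewards, and divide them by $\max\{R,M\}$, where $M=\sup_{|z|\le LS}|\mu(z)-\mu(0)|$. This preserves $\kappa$ and gives $\sigma^2=2$. Comparisons treat $L,S,R,M$ as constants, and $\tilde O$ hides $\sigma$ and powers of $\log(dT/\delta)$.

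### 3.2 Algorithm and Regret Guarantee

The algorithm, LF-WeightTS (link-free weighted Thompson sampling), keeps a weight for each candidate parameter. Given a memory $H\in[1,T]$ and a confidence level $\delta\in(0,1)$, set
$$\Lambda=\log\frac{5dT}{\delta},\qquad \tau=\sqrt{\frac dH},\qquad \zeta=\tau\sqrt{2\Lambda},\qquad n=\lceil20d\Lambda\rceil,$$
$$\beta=\frac{\kappa\Lambda\sqrt H}{\sigma},\qquad \alpha=\frac1{96\sigma^2\beta},\qquad \gamma=\frac1{5dT^2}.$$
If $H<d^2$, the algorithm plays arbitrarily. The description below assumes $H\ge d^2$, so that $\tau\sqrt d\le1$.

**Candidates.** Let $\mathcal U=\{u\in\tau\mathbb Z^d:\|u\|_2\le2\}$ and $\phi(z)=\max\{z,\kappa z\}$. For $u\in\mathcal U$, let $\mathcal C_t(u)$ be the set of functions $f:\mathcal X_t\to[-2,2]$ such that, for some $\rho\in[0,1]$,
$$f(x)-f(x')\le\rho\,\phi\big(u^\top(x-x')+\zeta\big)\qquad\text{for all }x,x'\in\mathcal X_t. \tag{1}$$
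These are the reward functions compatible with $u$ up to an index error $\zeta$. The constraints are linear in $(f,\rho)$, so $\mathcal C_t(u)$ is a polytope. It contains $0$.

**Selection Criterion.** In round $t$, let $a_u\in\arg\max_{x\in\mathcal X_t}u^\top x$, with a fixed tie-breaking rule. Let $q_t$ be the normalized weights, and let $p_t$ be the law of $a_u$ for $u\sim q_t$. The learner samples from $p_t$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and seminorm of $L^2(p_t)$, and define
$$G_u(f)=f(a_u)-\mathbb E_{x\sim p_t}f(x).$$

**Estimator.** The learner solves the concave quadratic program
$$\max_{f_u\in\mathcal C_t(u),\ u\in\mathcal U}\ \sum_uq_t(u)\Big[G_u(f_u)-\frac\beta2\|f_u-\bar f\|^2\Big],\qquad \bar f=\sum_uq_t(u)f_u, \tag{2}$$
taking the maximizer of least Euclidean norm. This gives each candidate a reward function under which it has a large advantage while being hard to distinguish from the others. With $h_u=f_u-\bar f$, the score of $u$ is
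$$s_t(u)=G_u(f_u)+\beta h_u(X_t)\big(r_t-f_u(X_t)\big)+\frac\beta2\|h_u\|^2. \tag{3}$$

> **Algorithm 1: LF-WeightTS$(H)$**
>
> Set $w_1\equiv1$ on $\mathcal U$, and let $\chi(z)=z+\sqrt{1+z^2}$. For $t=1,\dots,T$:
> 1. Observe $\mathcal X_t$, set $q_t\propto w_t$, and solve (2).
> 2. Play $X_t\sim p_t$, observe $r_t$, and compute the scores (3).
> 3. Set $w_{t+1}(u)=\sum_{v\in\mathcal U}\gamma^{\|u-v\|_0}\,w_t(v)\,\chi(\alpha s_t(v))$, where $\|\cdot\|_0$ counts nonzero coordinates.

The next lemma takes the place of an estimation error bound. If candidates exceed a reference function at their own arms, then they must also differ from it at each other's arms.

**Lemma 1.** *For every distribution $q$ on $\mathcal U$, all $f_u\in\mathcal C_t(u)$ and every $g:\mathcal X_t\to[-2,2]$,*
$$\mathbb E_{u\sim q}[f_u(a_u)-g(a_u)]\le12\kappa\sqrt n\,\zeta+29\kappa\Lambda\sqrt{nW},$$
*where $W=\mathbb E\,(f_u(a_{u'})-g(a_{u'}))^2$ for independent $u,u'\sim q$.*

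The proof is in Appendix A.1. For an interval $I$ of rounds, define the effective number of changes
$$N_H(I)=\frac1d\sum_{t:\ t-1,t\in I}\ \sum_{i=1}^d\min\Big\{1,\ c_\mu\sqrt{H/d}\;|\theta_{t,i}-\theta_{t-1,i}|\Big\}.$$
It is nondecreasing in $H$ and in $I$. Since $\|\cdot\|_1\le\sqrt d\,\|\cdot\|_2$,
$$N_H([T])\le\min\{\Gamma_T,\ c_\mu\sqrt H\,P_T/d\}. \tag{4}$$

**Theorem 1.** *There is a universal constant $C_0\ge2$ such that, under Assumptions 1 and 2, LF-WeightTS$(H)$ satisfies with probability at least $1-\delta$, for all $m\le T$,*
$$R_m\le C_0\,\sigma\kappa d\Lambda^2\Big(\frac m{\sqrt H}+\sqrt H\,\big(1+N_H([m])\big)\Big). \tag{5}$$
*In particular, $R_T\le\tilde O(k_\mu HP_T+\kappa dT/\sqrt H)$. If $P_T\le P$ for a known $P\in(0,2T]$, then $H=\min\{T,\lceil(dT/(c_\mu P))^{2/3}\rceil\}$ gives*
$$R_T\le\tilde O\big(\kappa d\sqrt T+k_\mu c_\mu^{-2/3}d^{2/3}P^{1/3}T^{2/3}\big).$$

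The proof is in Appendix A.2. To compare with earlier bounds, put $y=d^2P_T/(c_\mu^2T)$. Our drift term is $k_\mu T\,y^{1/3}$, and that of Wang et al. (2023, Theorem 2) is $k_\mu T(\kappa dy)^{1/4}$. Whenever theirs is below the trivial order $k_\mu T$, we have $y\le1$, and ours is smaller by the factor $(\kappa d)^{1/4}y^{-1/12}$. The stationary terms agree.

## 4 UNKNOWN NON-STATIONARITY

### 4.1 Problem Setting

In this section the environment is *oblivious*. The sequence $(\mathcal X_t,\theta_t,\mu_t)$ and the reward law of each arm in each round are fixed in advance, and rewards are drawn independently across rounds. We assume $T=2^J$, rounding up and repeating the last round if necessary.

Define the *rotation length*
$$A_T=\min\Big\{\sum_{t=2}^T\|v_t-v_{t-1}\|_2:\ \theta_t=\rho_tv_t,\ \rho_t\in[0,1],\ \|v_t\|_2\le1\Big\}.$$
Taking $v_t=\theta_t$ shows that $A_T\le P_T$. If no $\theta_t$ vanishes, taking unit vectors shows that $A_T$ is at most the sum of the angles between consecutive parameters.

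The difference can be large even in LB. If $\theta_t=\rho_t(\cos\frac{2\pi t}T,\sin\frac{2\pi t}T)$ and $\rho_t$ alternates between $1/2$ and $1$, then $P_T\ge(T-1)/2$ while $A_T\le2\pi$.

### 4.2 Algorithm and Regret Guarantee

Ada-WeightTS runs a *main* copy of Algorithm 1 and compares it with short-lived *probes*. It halves the main copy's memory when too many probes do better.

Let $B=J+2$. Every copy uses horizon $T$, noise level $\sigma'=\sigma\sqrt B$ and confidence $\delta'=\delta/(7T^2)$. Here and in Appendix B, we set $\Lambda=\log(5dT/\delta')$, which is at least $B$, and $K=C_0\sigma'\kappa d\Lambda^2$. A dyadic interval is a set $\{i2^j+1,\dots,(i+1)2^j\}\subseteq[T]$.

> **Algorithm 2: Ada-WeightTS**
>
> Start with $H=T$. A phase beginning in round $t_0$ proceeds as follows.
> 1. Start a main copy LF-WeightTS$(H)$. Call a dyadic interval $I\subseteq[t_0,T]$ *eligible* if $|I|\le H$. Select each eligible $I$ independently with probability $\sqrt{|I|/H}$. At the beginning of each selected $I$, start a probe LF-WeightTS$(|I|)$.
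> 2. There are $B$ slots, one for the main copy and one for each probe length. In each round, every running copy proposes an arm and one slot is drawn uniformly. If a running copy owns that slot, play its arm and give it the feedback $Br_t$. Otherwise play the main copy's arm. Every copy whose slot was not drawn receives feedback $0$.
> 3. Let $\tilde r_s^I$ and $\tilde r_s^{\mathrm m}$ be the feedback of probe $I$ and of the main copy. Track
> $$S_I(t)=\sigma'\sqrt{|I|}\sum_{s\in I,\,s\le t}\log\chi\Big(\frac{\tilde r_s^I-\tilde r_s^{\mathrm m}}{\sigma'\sqrt{|I|}}\Big).$$
> Stop the probe if $S_I(t)<-4K\sqrt{|I|}$, or when $I$ ends. If it completes $I$ with $S_I\ge2K\sqrt{|I|}$, record an *alarm*.
> 4. If $H>1$ and the phase has at least $6\Lambda T/H$ alarms, discard all copies and start a new phase with $H/2$.

**Theorem 2.** *In an oblivious environment satisfying Assumptions 1 and 2, Ada-WeightTS, given only $d,T,\kappa,\sigma,\delta$, satisfies with probability at least $1-\delta$*
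$$R_T\le\tilde O\Big(\kappa d\sqrt T+\min\Big\{\kappa d\sqrt{\Gamma_TT},\ \ k_\mu c_\mu^{-2/3}d^{2/3}A_T^{1/3}T^{2/3}\Big\}\Big).$$

The proof is in Appendix B. For a known link and a fixed arm set, the drift term improves that of MASTER by the factor $(\kappa d\,P_T/A_T)^{1/3}$. If the parameter keeps one direction, the regret is $\tilde O(\kappa d\sqrt T)$, however its norm and the links vary.

## 5 LOWER BOUND

**Theorem 3.** *Let $0<c_\mu\le k_\mu\le1$, $\kappa=k_\mu/c_\mu$, $d\ge64\log(2\kappa)$, $T\ge1$ and $P\ge0$. There are a fixed arm set and a fixed, continuously differentiable link with slopes in $[c_\mu,k_\mu]$, both known to the learner, with the following property. For every algorithm, some oblivious parameter sequence with $A_T\le P_T\le P$ and standard Gaussian noise gives*
$$\mathbb E R_T\ge c_0\min\big\{k_\mu T,\ \kappa d\sqrt T+k_\mu c_\mu^{-2/3}d^{2/3}P^{1/3}T^{2/3}\big\},$$
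*where $c_0>0$ is universal.*

The proof is in Appendix C. For $\kappa=1$ this recovers the rate of Cheung et al. (2019). Since $R_T\le2k_\mu T$ always holds, Theorem 2 with $\delta=1/T$ matches Theorem 3 up to logarithms. In this range, an unknown link that changes in every round has the same minimax rate as a fixed known link.

## 6 ANALYSIS FRAMEWORK

This section outlines the proof of Theorem 1.

**Variance Part Analysis.** The set $\mathcal C_t(u)$ is convex. Hence the optimality condition of (2) makes the expected score of $u$ an upper bound on $G_u(f)$ for every true reward function $f\in\mathcal C_t(u)$. A correct candidate thus gains weight in proportion to the learner's regret, whichever link is in force.

The total weight grows slowly. The average score is at most the average advantage minus a multiple of $\beta W$, and Lemma 1 bounds that difference by $\tilde O(\kappa^2d/\beta+\kappa\sqrt d\,\zeta)$. Both statements concern a single round, so the links of different rounds are never compared.

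**Bias Part Analysis.** Lemma 1 multiplies the index error $\zeta$ by $\sqrt d$. A deterministic approximation of the parameter within Euclidean distance $\epsilon$ can have index error $\epsilon$, and would lose this factor. We instead round the entire path on one randomly shifted grid of mesh $\epsilon/\sqrt d$. At each fixed arm, the index error is then $\tilde O(\epsilon/\sqrt d)$ with high probability. Moving the parameter by $\epsilon$ changes at most $d$ rounded coordinates on average, so the cost of tracking does not increase.

## 7 CONCLUSION

We determined the minimax dynamic regret of drifting GLB up to logarithms, for $d\gtrsim\log(2\kappa)$. The rate survives arbitrary changes of an unknown link with bounded slope ratio, and it depends on the parameter path only through its rotation length.

The improvement is statistical. Program (2) ranges over up to $(5T)^d$ candidates, whereas the LB algorithm of Wang et al. (2023) stores one $d\times d$ matrix. We do not settle their question about adaptively discounted least squares. We also do not exploit self-concordance, under which their stationary term $k_\mu c_\mu^{-1/2}d\sqrt T$ is smaller than ours.

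## A Analysis of LF-WeightTS

Note that $\Lambda\ge2$, and hence $\zeta^2\ge4d/T$. Write $\Delta_0=12\kappa\sqrt n\,\zeta$.

### A.1 Proof of Lemma 1

We first prove a deterministic statement about $n$ candidates.

**Lemma 2.** *Let $u_1,\dots,u_n\in\mathcal U$, not necessarily distinct, with $a_i=a_{u_i}$ and $f_i\in\mathcal C_t(u_i)$. If $f_i(a_i)-g(a_i)\ge\Delta\ge\Delta_0$ for all $i$, then*
$$\sum_{i\ne j}\big(f_i(a_j)-g(a_j)\big)^2\ge\frac{n\Delta^2}{800\kappa^2}.$$

*Proof.* Relabel so that $y_j=g(a_j)$ is nonincreasing in $j$. Put $E_i^2=\sum_{j<i}(f_i(a_j)-y_j)^2$.

**Step 1: most differences are covered by earlier ones.** Let $z_j=a_{j-1}-a_j$, $\lambda=n\zeta^2/16$ and $V_i=\lambda I_d+\sum_{j=2}^iz_jz_j^\top$. Call $i\ge2$ *covered* if $\|z_i\|_{V_{i-1}^{-1}}\le1/2$.

Each uncovered $i\ge2$ multiplies the determinant by more than $5/4$. Since $\|z_j\|_2\le2$, the AM–GM inequality gives
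$$\frac{\det V_n}{\det V_1}\le\Big(1+\frac{4n}{d\lambda}\Big)^d=\Big(1+\frac{64}{d\zeta^2}\Big)^d\le(1+16T)^d\le e^{2d\Lambda}.$$
So at most $2d\Lambda/\log(5/4)\le9d\Lambda$ indices $i\ge2$ are uncovered.

**Step 2: for covered $i$, the arm $a_{i-1}$ nearly maximizes $f_i$.** Fix a covered $i$. Let $\rho$ witness (1) for $f_i$, and put $\tilde u=\rho u_i$. Then $\|\tilde u\|_2\le2$ and $a_i$ maximizes $\tilde u^\top x$. As $\phi$ is increasing and positively homogeneous,
$$f_i(x)-f_i(x')\le\phi\big(\tilde u^\top(x-x')+\zeta\big). \tag{6}$$
Let $b_j=\tilde u^\top a_j$ and $D=b_i-b_{i-1}\ge0$. For $j<i$, let $e_j=f_i(a_j)-y_j$ and $\xi_j=|e_j|+\zeta/2$. Then $\|\xi\|_2\le E_i+\sqrt n\,\zeta/2$.

For $j\le j'<i$, the ordering of the $y_j$ gives $f_i(a_j)-f_i(a_{j'})\ge-|e_j|-|e_{j'}|$. Since $\phi(z)=z$ for $z\le0$, inequality (6) implies
$$b_j+\xi_j\ge b_{j'}-\xi_{j'}.$$
Therefore the nonincreasing sequence $m_j=\max_{j\le j'<i}(b_{j'}-\xi_{j'})$ satisfies $|m_j-b_j|\le\xi_j$.

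Also $m_1\le b_i$ and $m_{i-1}=b_{i-1}-\xi_{i-1}$. The decrements of $(m_j)$ are thus nonnegative and sum to at most $D+\xi_{i-1}$, which also bounds their Euclidean norm. By the triangle inequality,
$$\Big(\sum_{j=2}^{i-1}(b_{j-1}-b_j)^2\Big)^{1/2}\le D+3\|\xi\|_2.$$
Because $i$ is covered, Cauchy–Schwarz gives
$$D=|\tilde u^\top z_i|\le\tfrac12\|\tilde u\|_{V_{i-1}}\le\tfrac12\big(2\sqrt\lambda+D+3\|\xi\|_2\big).$$
Rearranging yields $D\le3E_i+2\sqrt n\,\zeta$. By (6), every $x\in\mathcal X_t$ then satisfies
$$f_i(x)\le f_i(a_{i-1})+\kappa(D+\zeta)\le y_{i-1}+4\kappa E_i+\Delta/4. \tag{7}$$

**Step 3: at most one covered index has small error.** Suppose that $i$ is covered and $E_i<\Delta/(20\kappa)$. Applying (7) at $a_1$ gives
$$y_1\le f_i(a_1)+E_i<y_{i-1}+\Delta/2.$$
Applying it at $a_i$ gives
$$y_i+\Delta\le f_i(a_i)<y_{i-1}+\Delta/2\le y_1+\Delta/2.$$
Hence $y_{i-1}>y_1-\Delta/2>y_i$. A nonincreasing sequence crosses this level at most once.

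It follows that at least $n-2-9d\Lambda\ge n/2$ indices have $E_i\ge\Delta/(20\kappa)$. Summing $E_i^2$ proves the claim. ∎

*Proof of Lemma 1.* Let $\pi(\Delta)=q\{u:f_u(a_u)-g(a_u)\ge\Delta\}$. Fix $\Delta\ge\Delta_0$ with $\pi(\Delta)>0$, and draw $u_1,\dots,u_n$ independently from $q$ conditioned on this set.

Each of the $n(n-1)$ summands in Lemma 2 has expectation at most $W/\pi(\Delta)^2$. Hence $\pi(\Delta)\le29\kappa\sqrt{nW}/\Delta$. Since $f_u-g\le4$,
$$\mathbb E_q[f_u(a_u)-g(a_u)]\le\int_0^4\pi(\Delta)\,d\Delta\le\Delta_0+29\kappa\sqrt{nW}\,\max\{0,\log(4/\Delta_0)\}.$$
Finally $4/\Delta_0\le\sqrt T$, so the last factor is at most $\Lambda$. ∎

### A.2 Proof of Theorem 1

If $H<d^2$, then $R_m\le2m\le2dm/\sqrt H$ and (5) holds. Assume from now on that $H\ge d^2$.

**Rounded Path.** For $\omega\in[0,1)^d$, define coordinatewise
$$u_t(\omega)=\tau\lfloor c_\mu\theta_t/\tau+\omega\rfloor.$$
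Write $\mathbb E_\omega$ and $\mathbb P_\omega$ for integration over uniform $\omega$. This variable appears only in the analysis.

The coordinates of $u_t(\omega)-c_\mu\theta_t$ are independent and centered, and each lies in an interval of length $\tau$. Thus $\|u_t(\omega)-c_\mu\theta_t\|_2\le\tau\sqrt d\le1$, and $u_t(\omega)\in\mathcal U$. For each arm $x$, Hoeffding's inequality gives
$$\mathbb P_\omega\big(|x^\top(u_t(\omega)-c_\mu\theta_t)|>\zeta/2\big)\le2e^{-\zeta^2/(2\tau^2)}=2e^{-\Lambda}\le1/T. \tag{8}$$
Coordinate $i$ changes between rounds $t-1$ and $t$ with probability $\min\{1,c_\mu|\theta_{t,i}-\theta_{t-1,i}|/\tau\}$. Therefore
$$\mathbb E_\omega\sum_{t=2}^m\|u_t(\omega)-u_{t-1}(\omega)\|_0=d\,N_H([m]). \tag{9}$$

Define
$$Z_t=\sum_uq_t(u)\chi(\alpha s_t(u)),\qquad Y_t=\mathbb E_\omega\log\chi\big(\alpha s_t(u_t(\omega))\big),\qquad\bar\ell_t=\mathbb E_t\ell_t,$$
and
$$\varepsilon=\Delta_0+\frac{841\kappa^2\Lambda^2n}\beta+\frac1{4\beta}+\frac{6+9\beta}T=O\Big(\frac{\sigma\kappa d\Lambda^2}{\sqrt H}\Big).$$

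**Lemma 3.** *In every round, $\mathbb E_tZ_t\le e^{\alpha\varepsilon}$ and $\mathbb E_te^{-Y_t}\le e^{-\alpha(\bar\ell_t-\varepsilon)}$.*

*Proof.* By (3),
$$\mathbb E_ts_t(u)=G_u(f_u)+\beta\langle h_u,f_t^\star-f_u\rangle+\tfrac\beta2\|h_u\|^2. \tag{10}$$
We have $|G_u(f_u)|\le4$, $\|h_u\|\le4$ and $\mathbb E_t[(r_t-f_u(X_t))^2\mid X_t]\le9\sigma^2$. Hence
$$\mathbb E_ts_t(u)^2\le3\big(16+13\sigma^2\beta^2\|h_u\|^2\big)\le48\sigma^2\big(1+\beta^2\|h_u\|^2\big).$$
The function $\chi$ satisfies $\chi(z)\le1+z+z^2/2$ and $1/\chi(z)=\chi(-z)$. By the choice of $\alpha$,
$$\mathbb E_t\chi(\pm\alpha s_t(u))\le1+\alpha\Big(\pm\mathbb E_ts_t(u)+\frac1{4\beta}+\frac\beta4\|h_u\|^2\Big). \tag{11}$$

**Variance Part.** Let $W=\mathbb E_{u\sim q_t}\|h_u\|^2$. Since $\mathbb E_{q_t}h_u=0$,
$$\mathbb E_{q_t}\langle h_u,f_t^\star-f_u\rangle=-W.$$
Since $a_u$ has law $p_t$,
$$\mathbb E_{q_t}G_u(f_u)=\mathbb E_{q_t}[f_u(a_u)-\bar f(a_u)].$$
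Now (10), (11) and Lemma 1 with $g=\bar f$ give
$$\mathbb E_tZ_t\le1+\alpha\Big(\Delta_0+29\kappa\Lambda\sqrt{nW}-\frac\beta4W+\frac1{4\beta}\Big)\le1+\alpha\varepsilon.$$
The last step maximizes over $W\ge0$. This proves the first claim.

**Bias Part.** All weights are positive. The first-order optimality condition of (2) in the variable $f_u$ therefore reads
$$G_u(f)\le G_u(f_u)+\beta\langle h_u,f-f_u\rangle\qquad\text{for all }f\in\mathcal C_t(u).$$
Together with (10), this gives, for all such $f$,
$$\mathbb E_ts_t(u)-\tfrac\beta4\|h_u\|^2\ge G_u(f)+\beta\langle h_u,f_t^\star-f\rangle+\tfrac\beta4\|h_u\|^2\ge G_u(f)-\beta\|f_t^\star-f\|^2. \tag{12}$$

We now choose $f$ for $u=u_t(\omega)$. Let $\rho=k_t/k_\mu$. Define $\nu(z)=\mu_t(z/c_\mu)$ on $[-c_\mu,c_\mu]$, and extend it continuously to $\mathbb R$ with slope $\rho$. Its slopes lie in $[\rho,\kappa\rho]$, so $\nu(z)-\nu(z')\le\rho\,\phi(z-z')$ for all $z,z'$.

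Let $z_\omega(x)$ be the point of $[u^\top x-\zeta/2,\ u^\top x+\zeta/2]$ nearest to $c_\mu\theta_t^\top x$, and put $f^\omega(x)=\nu(z_\omega(x))$. Then $f^\omega$ satisfies (1). The point $z_\omega(x)$ lies between $c_\mu\theta_t^\top x$ and $u^\top x$, and so within distance $1$ of $[-c_\mu,c_\mu]$. Hence $|f^\omega|\le2$ and $f^\omega\in\mathcal C_t(u)$.

By (8), for each fixed $x$ we have $f^\omega(x)=f_t^\star(x)$ except with $\omega$-probability at most $1/T$. The difference is always at most $3$. Thus $\mathbb E_\omega\|f_t^\star-f^\omega\|^2\le9/T$.

Let $x^\star$ maximize $f_t^\star$. Constraint (1) gives $f^\omega(a_u)\ge f^\omega(x^\star)-\kappa\zeta$, so
$$\mathbb E_\omega G_{u_t(\omega)}(f^\omega)\ge\bar\ell_t-\kappa\zeta-6/T.$$
Jensen's inequality, (11) and (12) now yield
$$\mathbb E_te^{-Y_t}\le\mathbb E_\omega\mathbb E_t\,\chi\big(-\alpha s_t(u_t(\omega))\big)\le1-\alpha\Big(\bar\ell_t-\kappa\zeta-\frac{6+9\beta}T-\frac1{4\beta}\Big).$$
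Since $\kappa\zeta\le\Delta_0$, the second claim follows. ∎

*Proof of Theorem 1.* Each coordinate of a point in $\mathcal U$ takes at most $4/\tau+1\le5T$ values. Hence $\log|\mathcal U|\le d\Lambda$, and for each $v$,
$$\sum_u\gamma^{\|u-v\|_0}\le(1+5T\gamma)^d\le e^{1/T}.$$
By induction,
$$\sum_uw_m(u)\chi(\alpha s_m(u))\le e\,|\mathcal U|\prod_{t\le m}Z_t.$$
For any path $u_1,\dots,u_m$ in $\mathcal U$, the left side is at least
$$\gamma^{\sum_{t=2}^m\|u_t-u_{t-1}\|_0}\prod_{t\le m}\chi(\alpha s_t(u_t)).$$
Take logarithms, substitute $u_t=u_t(\omega)$, and integrate over $\omega$. Using (9) and $\log(1/\gamma)\le2\Lambda$, we obtain on every trajectory
$$\sum_{t\le m}Y_t\le\sum_{t\le m}\log Z_t+1+d\Lambda+2d\Lambda N_H([m]). \tag{13}$$

Since $\ell_t\in[0,2]$, we also have $\mathbb E_te^{\ell_t/2}\le e^{\bar\ell_t}$. Apply Lemma 4 (Appendix D) to this inequality and to the two in Lemma 3, each with confidence $\delta/3$. With probability at least $1-\delta$, for all $m\le T$,
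$$\sum_{t\le m}\log Z_t\le\alpha m\varepsilon+\Lambda,\qquad \alpha\sum_{t\le m}(\bar\ell_t-\varepsilon)\le\sum_{t\le m}Y_t+\Lambda,\qquad R_m\le2\sum_{t\le m}\bar\ell_t+2\Lambda.$$
Combining these with (13) gives
$$R_m\le4m\varepsilon+\frac{8d\Lambda}\alpha\big(1+N_H([m])\big)+2\Lambda.$$
As $1/\alpha=96\sigma\kappa\Lambda\sqrt H$, this is (5). The remaining statements follow from (4) and $\sqrt H\le T/\sqrt H$ by substituting $H$. ∎

## B Analysis of Ada-WeightTS

### B.1 Proof of Theorem 2

Realize the rewards as a table $(r_t(x))$ that is independent across rounds and independent of the algorithm's randomness. Fix a phase with memory $H$ and first round $t_0$, and condition on the history before it.

For the analysis, continue the main copy until round $T$, and each probe until the end of its interval. Let $\ell^{\mathrm m}(E)$ and $\ell^I(E)$ be the regret of the arms proposed by the main copy and by probe $I$ over a set $E$ of rounds. We call an eligible interval $I$:

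- *calm* if $N_{|I|}(I)\le1$;
- *costly* if $\ell^{\mathrm m}(I)\ge K\sqrt{|I|}$;
- *bad* if it is calm and $\ell^{\mathrm m}(I)\ge6K\sqrt{|I|}$.

Dyadic subintervals of a calm interval are calm.

**Good Event.** Given the proposed arms, each copy's feedback has the correct mean and second moment at most $\sigma'^2$. So Theorem 1 applies to each copy, with leading factor $K$.

The difference $\tilde r_s^I-\tilde r_s^{\mathrm m}$ has conditional mean $\ell^{\mathrm m}(\{s\})-\ell^I(\{s\})$. Its second moment is at most $2\sigma'^2$, because the two slots differ. Apply Lemma 4 with both signs, using $\chi(\pm z)\le1\pm z+z^2/2$. Except with probability $2\delta'$, every prefix $E=I\cap[1,t]$ satisfies
$$\big|S_I(t)-(\ell^{\mathrm m}(E)-\ell^I(E))\big|\le\sigma'\sqrt{|I|}\,(1+\Lambda)\le K\sqrt{|I|}. \tag{14}$$

The main copy's trajectory depends only on its own randomness, the slots and the reward table. It is therefore independent of which intervals are selected. Condition on this trajectory, order the intervals by right endpoint, and apply Lemma 5. Each of the following fails with probability at most $\delta'$:
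$$\#\{\text{selected costly }I\}\le2\sum_{I\text{ costly}}\sqrt{|I|/H}+\Lambda, \tag{15}$$
$$\#\{\text{selected bad }I\subseteq[t_0,t]\}\ge\frac12\sum_{\text{bad }I\subseteq[t_0,t]}\sqrt{|I|/H}-\Lambda\quad\text{for all }t, \tag{16}$$
$$\sum_{I\text{ selected}}\sqrt{|I|/H}\le2\sum_{I\text{ eligible}}\frac{|I|}H+\Lambda\le\frac{3\Lambda T}H. \tag{17}$$

There are fewer than $2T$ eligible intervals, so the failure probability for a phase is at most $7T\delta'$. There are at most $J+1\le T$ phases. All these statements thus hold in all phases with probability at least $1-\delta$. We work on this event.

**Step 1: the memory does not become too small.** Let $H_*$ be the largest $H\in\{1,2,4,\dots,T\}$ with $1+N_H([T])\le T/H$. It exists because $H=1$ qualifies.

In a phase with $H=H_*$, Theorem 1 gives $\ell^{\mathrm m}([t_0,T])\le2KT/\sqrt H$. Dyadic intervals of equal length are disjoint, so
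$$\sum_{I\text{ costly}}\sqrt{|I|/H}\le\frac{(J+1)\,\ell^{\mathrm m}([t_0,T])}{K\sqrt H}\le\frac{2\Lambda T}H.$$
By (14), only costly intervals can raise alarms. By (15), there are at most $5\Lambda T/H$ alarms, so this phase lasts until round $T$. Every phase therefore has $H\ge H_*$.

**Step 2: regret of the main copy.** Consider any phase $[t_0,t_1]$, and let $\Pi=[t_0,t_1-1]$.

A probe on a calm interval $I$ has regret at most $3K\sqrt{|I|}$ on every prefix, by Theorem 1. By (14), its statistic never falls below $-4K\sqrt{|I|}$. If $I\subseteq\Pi$ is also bad, the final statistic is at least $2K\sqrt{|I|}$, and the probe raises an alarm.

Fewer than $6\Lambda T/H$ alarms occur in $\Pi$, by the stopping rule or, when $H=1$, by Step 1. Inequality (16) therefore gives
$$\sum_{\text{bad }I\subseteq\Pi}\sqrt{|I|}\le\frac{14\Lambda T}{\sqrt H}. \tag{18}$$

Next, every calm eligible interval $I$ satisfies
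$$\ell^{\mathrm m}(I)\le6K\sqrt{|I|}+12K\sum_{\text{bad }I'\subseteq I}\sqrt{|I'|}. \tag{19}$$
This is immediate if $I$ is not bad, and singletons are never bad. If $I$ is bad, apply (19) inductively to its two halves. Their first terms sum to at most $12K\sqrt{|I|}$, which is the term for $I'=I$.

Cut $[T]$ greedily into intervals with $N_{H_*}\le1$. Each cut uses up more than one unit of $N_{H_*}([T])$, so there are at most $T/H_*$ pieces. Cut also at the multiples of $H_*$, and intersect with $\Pi$. This leaves at most $2T/H_*$ pieces, each of length at most $H_*$.

Each piece is a disjoint union of dyadic intervals, with at most two of each length. These intervals are eligible and calm, and the square roots of their lengths sum to at most $7\sqrt{H_*}$ per piece. Summing (19) and using (18),
$$\ell^{\mathrm m}([t_0,t_1])\le2+\frac{84KT}{\sqrt{H_*}}+\frac{168K\Lambda T}{\sqrt H}. \tag{20}$$

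**Step 3: regret of the probes.** Before the last round of its actual run, a probe has $S_I\ge-4K\sqrt{|I|}$. By (14), its regret over the run exceeds that of the main copy on the same rounds by at most $5K\sqrt{|I|}+2\le6K\sqrt{|I|}$.

In each round, the played arm is proposed by one of at most $B$ running copies, and all regrets are nonnegative. By (17), the learner's regret in the phase is at most
$$B\,\ell^{\mathrm m}([t_0,t_1])+\frac{18K\Lambda T}{\sqrt H}.$$
Insert (20) and sum over $H=T,T/2,\dots,H_*$. This gives
$$R_T=O\big(\Lambda^2KT/\sqrt{H_*}\big).$$

**Step 4: the value of $H_*$.** If $H_*\ge T/2$, then $T/\sqrt{H_*}\le\sqrt{2T}$. Otherwise $H=2H_*\le T/2$ violates the defining inequality, so $N_H([T])>T/H-1\ge T/(2H)$. By (4),
$$\frac T{\sqrt H}\le\min\Big\{\sqrt{2\Gamma_TT},\ \Big(\frac{2c_\mu P_T}d\Big)^{1/3}T^{2/3}\Big\}.$$
Since $K=\tilde O(\kappa d)$ and $\kappa c_\mu^{1/3}=k_\mu c_\mu^{-2/3}$, this proves the theorem with $P_T$ in place of $A_T$.

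**Step 5: rotation length.** Let $(\rho_t,v_t)$ attain the minimum defining $A_T$, which exists by compactness. The parameters $v_t$ and the links $z\mapsto\mu_t(\rho_tz)$ describe the same environment. They satisfy Assumptions 1 and 2 with $\rho_tk_t$ in place of $k_t$, and their path length is $A_T$.

The algorithm does not depend on which description is used. Applying Steps 1–4 to the description with the smaller bound completes the proof. ∎

## C Analysis of the Lower Bound

### C.1 Proof of Theorem 3

The link is made nearly flat until the learner finds an arm well aligned with the parameter. This burn-in effect was studied for ridge bandits by Rajaraman et al. (2023).

**Construction.** Let $\mathcal X=\{\pm d^{-1/2}\}^d$, and set
$$H=\min\Big\{T,\Big\lceil\Big(\frac{dT}{8c_\mu P}\Big)^{2/3}\Big\rceil\Big\},\qquad\epsilon=\min\Big\{1,\frac d{16c_\mu\sqrt H}\Big\},$$
with $H=T$ if $P=0$. Let $\mu(0)=0$. Let $\mu'$ equal $c_\mu$ on $(-\infty,\epsilon/2]$, equal $k_\mu$ on $[3\epsilon/4,\infty)$, and be linear in between.

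Split the rounds into blocks of length $H$, the last possibly shorter. In each block, draw $s\in\{\pm1\}^d$ uniformly and independently, and use $\theta=\epsilon s/\sqrt d$. If $H=T$, then $P_T=0$. Otherwise
$$P_T\le\frac{2\epsilon T}H\le\frac{dT}{8c_\mu H^{3/2}}\le P.$$

Let $E_t=\{X_t^\top\theta>\epsilon/2\}$. The best arm has index $\epsilon$, so outside $E_t$ the regret is at least $\mu(\epsilon)-\mu(\epsilon/2)\ge k_\mu\epsilon/4$. We show that $\mathbb P(E_t)\le1/2$.

**A Linear Reference Model.** Fix a block, and condition on the earlier blocks and the learner's random seed. Put $b=c_\mu\epsilon/\sqrt d$, so that $b^2H\le d/256$.

For $v\in\mathbb R^d$, let $Q_v$ be the law of the block's rewards when arm $x$ has reward $\mathcal N(b\,x^\top v,1)$. Its log-density is
$$L(v)=\mathrm{const}-\tfrac12\sum_t(r_t-bX_t^\top v)^2.$$
Let $\bar Q$ be the mixture of $Q_v$ over $v\sim\mathcal N(0,16I_d)$. As in Kakade and Ng (2004), Jensen's inequality gives, for every reward sequence,
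$$\log\mathbb E_{v\sim\mathcal N(0,16I_d)}e^{L(v)}\ge\mathbb E_{v\sim\mathcal N(s,16I_d)}L(v)-\mathrm{KL}\big(\mathcal N(s,16I_d)\,\|\,\mathcal N(0,16I_d)\big)\ge L(s)-8b^2H-\frac d{32}.$$
Hence $dQ_s/d\bar Q\le e^{d/16}$.

The law $\bar Q$ does not depend on $s$. For a fixed unit vector $x$, Hoeffding's inequality gives $\mathbb P_s(x^\top s>\sqrt d/2)\le e^{-d/8}$. Therefore
$$\mathbb E_sQ_s(E_t)\le e^{-d/16}\le1/16.$$

**The True Model.** Let $Q_s^\mu$ be the law of the block under the link $\mu$. The mean rewards under $Q_s$ and $Q_s^\mu$ agree outside $E_t$, and differ by at most $k_\mu\epsilon/2$ on it. The chain rule for relative entropy gives
$$\mathbb E_s\mathrm{KL}(Q_s\|Q_s^\mu)\le\frac{Hk_\mu^2\epsilon^2}8e^{-d/16}\le\frac{(\kappa^2e^{-d/32})(d^2e^{-d/32})}{2048}\le\frac{555}{8192}<\frac18.$$
Here we used $\kappa^2e^{-d/32}\le1/4$ and $d^2e^{-d/32}\le(64/e)^2<555$. Pinsker's inequality, applied to the joint laws of $s$ and the rewards, gives $\mathbb P(E_t)\le1/16+1/4<1/2$.

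The expected regret, averaged over the signs, is thus at least $k_\mu\epsilon T/8$. Some fixed sequence of signs attains this value.

Finally, let $y=(dT/(8c_\mu P))^{2/3}$. If $y<1$, then $H=1$ and $\epsilon=1$. Otherwise $H\le\min\{T,2y\}$, and
$$k_\mu\epsilon T\ge\min\Big\{k_\mu T,\ \tfrac1{16}\max\big\{\kappa d\sqrt T,\ k_\mu c_\mu^{-2/3}d^{2/3}P^{1/3}T^{2/3}\big\}\Big\}.$$
The theorem follows in both cases. ∎

## D Technical Lemmas

**Lemma 4** (Ville's inequality). *Let $(\xi_t)$ be adapted to a filtration $(\mathcal F_t)$, with $\mathbb E[e^{\xi_t}\mid\mathcal F_{t-1}]\le1$. With probability at least $1-\delta$, we have $\sum_{t\le m}\xi_t\le\log(1/\delta)$ for all $m$.*

This is the maximal inequality for the nonnegative supermartingale $\exp(\sum_{t\le m}\xi_t)$.

**Lemma 5.** *Let $U_1,U_2,\dots\in[0,1]$ be independent. Each of the following holds for all $m$ with probability at least $1-\delta$:*
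$$\sum_{i\le m}U_i\le2\sum_{i\le m}\mathbb EU_i+\log\frac1\delta,\qquad\sum_{i\le m}U_i\ge\frac12\sum_{i\le m}\mathbb EU_i-\log\frac1\delta.$$

*Proof.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Apply Lemma 4 to $U_i-2\mathbb EU_i$ and to $\frac12\mathbb EU_i-U_i$. ∎
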